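# When Sway Determines the Response of a Finite Pinned Polymer

Claude

*Autonomous unpublished manuscript*

## Abstract

The pinned polymer model of posture control is studied on a body of finite height with an unknown pinning profile. The noise is white in space and has unknown temporal correlations of finite range. It is proved that the sway spectrum at one point determines both the response function and the noise, up to one scale factor, if that range is shorter than the time a wave takes to cross the body. This holds at the head and at all but countably many other heights. At the head the bound is sharp for every continuous positive profile: for any longer range, suitable noises give this profile and a nearby one identical sway spectra and non-proportional responses.

# I. INTRODUCTION

A standing person sways continually, and one would like to infer from this sway how the person would react to a push. The obstacle is that the record mixes the mechanics of the body with the statistics of the forces that drive it. Here we ask when the two can be separated in the pinned polymer model, if only one point is observed. The answer depends on the memory $T$ of the noise and the time $\ell$ that a wave takes to travel from the feet to the head. Among finite bodies and noises of finite memory, separation is possible up to scale when $T<\ell$, at every point that is not a node of a normal mode. At the head it can fail for every $T>\ell$.

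In Ref. [1], Chow and Collins described the body as a damped string, elastically pinned and driven by noise with short-time correlations. They noted that the pinning varies with height, but replaced it by a constant on an infinite string. They then fitted a parametric noise spectrum and proposed to predict the response from the fit. Later experiments [2] made the prediction through the fluctuation-dissipation theorem, which in this model requires white noise. We ask whether the prediction survives when neither the profile nor the noise spectrum has a prescribed form.

Related uniqueness results use more information. Lee, Zhang and Hogan [3] identified finite-dimensional models of balance from correlation matrices of the state. A one-dimensional medium can be recovered from one point when the input is white noise [4], and a source of limited duration can be recovered when the string is known [5]. Unknown random sources can also be eliminated by measuring on two surfaces [6]. Closest in method is the work of Feizmohammadi and Kian [7], who recovered a medium together with unknown initial data by counting zeros of entire functions, in the tradition of Ref. [8]. In our problem a direct count of zeros reaches only $T<\ell/2$. The remaining factor of two comes from the passivity of the body.

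# II. THE MODEL

We consider the equation of Ref. [1] with a pinning strength that depends on height,

$$\beta\partial_t^2y+\partial_ty=\nu\partial_z^2y-\alpha(z)y+\eta(z,t),\qquad 0<z<L. \tag{2.1}$$

Here $\beta,\nu>0$, and $\alpha$ is continuous and positive on $[0,L]$. The feet are fixed, $y(0,t)=0$, and the head is free, $\partial_zy(L,t)=0$.

The forcing has zero mean and correlator $D(t-t')\delta(z-z')$. Throughout, a *noise* is one for which $D$ is a nonzero distribution of compact support whose Fourier transform $N(\omega)$ is bounded for real $\omega$. Its *memory* is the least $T$ such that $D$ is supported in $[-T,T]$. White noise has $T=0$. By Paley-Wiener theory [9], $N$ is entire and

$$|N(\omega)|\le Ce^{T|{\rm Im}\,\omega|},\qquad T=\limsup_{s\to\infty}\frac{\log|N(is)|}{s},\qquad \sum_\zeta\Big|{\rm Im}\frac1\zeta\Big|<\infty, \tag{2.2}$$

where $\zeta$ runs over the nonzero zeros of $N$. Conversely, every nonzero even entire function of exponential type that is bounded and nonnegative on the real axis is the spectrum of a noise.

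Let $\lambda_j$ and $\phi_j$ be the eigenvalues and normalized eigenfunctions of $-\nu\partial_z^2+\alpha$. Fix an observation point $z_0$, set $w_j=\phi_j(z_0)^2$, and discard the modes with $w_j=0$. The modes are driven by uncorrelated forces with the same spectrum $N$. Hence the response at $z_0$ to a kick at $z_0$ is

$$g(\omega)=\sum_j\frac{w_j}{\lambda_j-\beta\omega^2-i\omega}, \tag{2.3}$$

and the spectrum of the stationary sway $y(z_0,t)$ is

$$S=NK,\qquad K(\omega)=\sum_j\frac{w_j}{(\lambda_j-\beta\omega^2)^2+\omega^2}=\frac{g(\omega)-g(-\omega)}{2i\omega}. \tag{2.4}$$

Knowing $S$ is equivalent to knowing the two-point correlation function of Ref. [1]. For Gaussian forcing it is equivalent to knowing the law of the whole record.

Our uniqueness proof uses only these formulas. We therefore define a *body* to be any choice of $\beta>0$, numbers $0<\lambda_1<\lambda_2<\cdots$ with no finite accumulation point, and weights $w_j>0$ with $\sum w_j/\lambda_j<\infty$. This also covers strings with variable tension or other separated boundary conditions. The *crossing time* of a body is

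$$\ell=\pi\liminf_{R\to\infty}\frac{\#\{j:\lambda_j\le\beta R^2\}}{R}. \tag{2.5}$$

For Eq. (2.1) the full sequence of eigenvalues grows as $\nu(\pi j/L)^2$. Thus $\ell=L\sqrt{\beta/\nu}$, the height divided by the wave speed, whenever no mode is discarded. This is the case at the head and at all but countably many $z_0$.

**Theorem 1.** *Let a body with crossing time $\ell$ be driven by a noise with memory $T<\ell$. Suppose that a second body, driven by a noise of any finite memory, has the same sway spectrum. Then, marking its quantities by tildes, there is a constant $c>0$ such that*

$$\tilde\beta=\beta,\qquad \tilde g=c\,g,\qquad \tilde N=N/c .$$

If both bodies are polymers (2.1) of the same height observed at the head, no ambiguity remains. Their common eigenvalues give $\tilde\nu=\nu$. Both sets of weights tend to $2/L$, so $c=1$. Marchenko's theorem, that the eigenvalues and endpoint weights determine the potential [10], then gives $\tilde\alpha=\alpha$.

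**Theorem 2.** *Let any polymer (2.1) be observed at the head, and let $T>\ell=L\sqrt{\beta/\nu}$. There are continuous positive profiles $\tilde\alpha$, arbitrarily close to $\alpha$ in the uniform norm, with the following property. For two suitable noises of memory $T$, the polymers with profiles $\alpha$ and $\tilde\alpha$ and the same $\beta,\nu,L$ have the same sway spectrum, although their response functions are not proportional.*

Below we write $k=u+iv$ for a complex frequency and $f^*(k)=\overline{f(\bar k)}$. Constants in estimates may change from line to line.

# III. SHORT MEMORY

Put $k_j^2=\lambda_j/\beta-1/4\beta^2$. Apart from finitely many modes we may take $k_j>0$, and these numbers have lower density $\ell/\pi$. The poles of $K$ off the imaginary axis are exactly the points $\pm k_j\pm i/2\beta$ with $k_j>0$.

We shall construct a function that vanishes at the $k_j$ and grows like $e^{T|v|}$. It is analytic only in strips, so we first extend Carleman's zero count [9] to functions with small jumps.

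**Lemma 1.** *For each integer $n$, let $F_n\not\equiv0$ be analytic near the half-strip $u\ge2$, $n\le v\le n+1$, and put $F=F_n$ in that half-strip. Suppose that $F_n=e^{h_n}F_{n-1}$ near the half-line $v=n$, with $h_n$ analytic there, and that*

$$|h_n(u+in)|\le C\Big(\frac1u+\frac1{1+|n|}\Big), \tag{3.1}$$

$$\log|F(k)|\le T|v|+C\log|k|+\log^+\frac1{|v|}. \tag{3.2}$$

*If $F_0$ vanishes at every $k_j\ge2$, then $\ell\le T$.*

*Proof.* Near the line $v=n$, the function $\log|F|$ equals $\log|F_{n-1}|$ below the line and $\log|F_{n-1}|+{\rm Re}\,h_n$ above it. Let $\chi$ be smooth with compact support in $u>2$. Green's formula and the Cauchy-Riemann equations give

$$\iint\log|F|\,\nabla^2\chi=2\pi\sum_{F(\zeta)=0}\chi(\zeta)+\sum_n\int_{v=n}({\rm Im}\,h_n\,\partial_u\chi-{\rm Re}\,h_n\,\partial_v\chi)\,du. \tag{3.3}$$

Write $k-4=\varrho e^{i\vartheta}$. In the half-disc $\varrho<R$, $|\vartheta|<\pi/2$, let $\chi_0$ be $(1/\varrho-\varrho/R^2)\cos\vartheta$ times a fixed nonnegative smooth cutoff that is $0$ for $\varrho\le1$ and $1$ for $\varrho\ge2$. Set $\chi_0=0$ elsewhere. Take $\chi$ to be the convolution of $\chi_0$ with a smooth radial probability density supported in the unit disc.

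In $\varrho\le2$, the measure $\nabla^2\chi_0$ has total variation bounded independently of $R$. Elsewhere it is positive: it equals $(v^{-2}-R^{-2})\,dv$ on the diameter and $(2/R)\cos\vartheta\,d\vartheta$ on the arc. We move the convolution onto $\log|F|$, which becomes continuous and at most $T|v|+C\log|k|$. The left side of Eq. (3.3) is therefore at most $2T\log R+O(1)$.

Since $|\nabla\chi|\le C|k|^{-2}$, the line integrals are bounded, uniformly in $R$, by

$$C\sum_n\int_3^\infty\Big(\frac1u+\frac1{1+|n|}\Big)\frac{du}{u^2+n^2}<\infty .$$

Finally $\chi\ge0$, and the mean value property gives $\chi=\chi_0$ at the real points $3\le k-4\le R-1$. For fixed $0<\epsilon<1$ we obtain

$$(1-\epsilon^2)\sum_{3\le k_j-4\le\epsilon R}\frac1{k_j-4}\le\frac T\pi\log R+O(1).$$

Partial summation yields $(1-\epsilon^2)\ell\le T$, and we let $\epsilon\to0$. ∎

The jumps will be controlled by an elementary identity [11].

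**Lemma 2.** *Let $a\ne b$ lie in the upper half-plane, let $\tilde a,\tilde b$ be complex numbers, and put*

$$\Phi=\frac{\tilde b-\tilde a}{b-a}-\frac{\tilde a-\overline{\tilde a}}{a-\bar a},\qquad \Phi'=\frac{\tilde b-\tilde a}{b-a}-\frac{\tilde a-\overline{\tilde b}}{a-\bar b}.$$

*Then $|\Phi'-\Phi|=|\Phi|\,|a-b|/|a-\bar b|$.*

*Proof.* For real $p,q$, replacing $(\tilde a,\tilde b)$ by $(\tilde a-pa-q,\ \tilde b-pb-q)$ changes neither $\Phi$ nor $\Phi'$. Since $a$ is not real, we may assume $\tilde a=0$. Then $\Phi=\tilde b/(b-a)$ and $\Phi'-\Phi=\overline{\tilde b}/(a-\bar b)$. ∎

*Proof of Theorem 1.* The identity $NK=\tilde N\tilde K$ extends meromorphically to all $\omega$. For large real $s$, Eq. (2.4) shows that $K(is)$ and $\tilde K(is)$ lie between $C^{-1}s^{-4}$ and $C$. By Eq. (2.2),

$$\tilde T=T. \tag{3.4}$$

If $\tilde\beta\ne\beta$, then $S$ has no pole at $k_j+i/2\beta$, so $N(k+i/2\beta)$ vanishes at every $k_j>0$. This contradicts Lemma 1, applied with no jumps. Hence $\tilde\beta=\beta$.

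Choose the unit of time so that $\beta=1/2$, and define

$$G(k)=\sum_j\frac{w_j}{k_j^2-k^2}.$$

Then

$$g(\omega)=2G(\omega+i),\qquad K(\omega)=\frac{G(\omega+i)-G(\omega-i)}{i\omega}. \tag{3.5}$$

As a function of $k^2$, $G$ maps the upper half-plane into itself. This is the passivity of the body. Set

$$r=\frac N{\tilde N},\qquad X(k,k')=\frac{\tilde G(k)-\tilde G(k')}{G(k)-G(k')}.$$

Equality of the sway spectra says that $r(\omega)=X(\omega+i,\omega-i)$.

For $n\ge0$ define

$$\Phi_n(k)=r(k+i)-X\big(k,\,k-2(n+1)i\big), \tag{3.6}$$

to be used in the strip $n\le v\le n+1$. In particular $\Phi_0(k)=r(k+i)-r(k-i)$. As $k\to k_j>0$, both $X(k,k+2i)$ and $X(k,k-2i)$ tend to the ratio of the residues of $\tilde G$ and $G$ at $k_j$, which may be zero. Thus $\Phi_0(k_j)=0$.

We claim that $\Phi_0\equiv0$. Clearing its denominators would give a function of exponential type at most $2T$, which settles only $T<\ell/2$. Instead we suppose $\Phi_0\not\equiv0$ and apply Lemma 1 to the whole family (3.6).

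*The jumps.* Let $k=u+in$ with $n\ge1$ and $u\ge2$. The second argument of $X$ in Eq. (3.6) is $\bar k$ for $\Phi_{n-1}$ and $\overline{k+2i}$ for $\Phi_n$. Apply Lemma 2 with $a=G(k)$, $b=G(k+2i)$ and the corresponding values of $\tilde G$. Except at isolated points it gives $|\Phi_n-\Phi_{n-1}|=\kappa|\Phi_{n-1}|$, where $\kappa=|a-b|/|a-\bar b|$. By the Schwarz-Pick lemma in the variable $k^2$,

$$\kappa\le\left|\frac{k^2-(k+2i)^2}{k^2-(\bar k-2i)^2}\right|=\frac{|k+i|}{(n+1)|u-i|}\le\Big(\frac1{u^2}+\frac1{(n+1)^2}\Big)^{1/2}\le\frac1{\sqrt2}. \tag{3.7}$$

By induction no $\Phi_n$ vanishes identically. The meromorphic quotient $\Phi_n/\Phi_{n-1}$ stays within $\kappa$ of $1$ on the half-line. Its principal logarithm $h_n$ is therefore analytic near the half-line and obeys Eq. (3.1).

*The poles.* We use Akhiezer's factorization theorem [9]. An entire function of exponential type $T$ that is bounded and nonnegative on the real axis equals $ff^*$, where $f$ has type $T/2$ and no zeros in $v>0$. Write $\tilde N=ff^*$ and put

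$$M(k)=f^*(k+i)f(k-i),\qquad F_n=M\Phi_n .$$

Then $M^*=M$ and $|M|\le Ce^{T|v|}$. The first term of $F_n$ is

$$M(k)\,r(k+i)=N(k+i)\,\frac{f(k-i)}{f(k+i)}, \tag{3.8}$$

which is analytic for $v>-1$.

For the second term let $k'=k-2(n+1)i$. If $u>0$ and $0<v<2(n+1)$, then $G(k)$ and $G(k')$ lie in opposite half-planes, so $X(k,k')$ is analytic. For $n=0$, the product $M(k)X(k,k')=M(k)r(k-i)$ is the reflection of (3.8), so it is also analytic for $v<1$. Hence each $F_n$ is analytic near its closed half-strip.

*The growth.* If $v\ge0$, every zero $\zeta$ of $f$ satisfies $|k-i-\zeta|\le|k+i-\zeta|$. Hadamard's product and the convergence of $\sum|{\rm Im}(1/\zeta)|$ give $|f(k-i)/f(k+i)|\le C$. So (3.8) is $O(e^{Tv})$.

In the $n$th half-strip, ${\rm Im}\,k'\le-1$ and $|k'|\le|k|+2$. Keeping a single mode gives

$$|G(k)-G(k')|\ge|{\rm Im}\,G(k')|\ge C^{-1}|k|^{-4}.$$

The convergence of $\sum\tilde w_j/\tilde\lambda_j$ gives $|\tilde G(k)|\le C|k|^2/|v|$ throughout $u\ge2$. Thus $|X(k,k')|\le C|k|^6\max(1,1/v)$, uniformly in $n$, and Eq. (3.2) holds.

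In the lower half-plane set $F_{-n-1}=-F_n^*$. Since $\Phi_0^*=-\Phi_0$, there is no jump on the real axis. Lemma 1 now gives $\ell\le T$, a contradiction. Therefore $\Phi_0\equiv0$, which means that $r$ has period $2i$.

A zero or pole $\zeta$ of $r$ would produce zeros $\zeta+2in$ of $N$ or $\tilde N$ for all $n$, contrary to the last condition in Eq. (2.2). So $N$ and $\tilde N$ have the same zeros. Both are even and of exponential type, so $r$ is a constant $c>0$. By Eq. (3.5), $\tilde G-cG$ has period $2i$. It tends to zero as $v\to\infty$ with $u$ fixed, and hence vanishes. ∎

# IV. LONG MEMORY

We now prove Theorem 2. The plan is to change the weights $w_j$ while keeping the eigenvalues and almost half of the complex zeros of $K$. The zeros that move are then absorbed into the noise.

Choose units with $\beta=\nu=1/2$, so that $L=\ell$, and let $x=\ell-z$. The $k_j^2$ are the eigenvalues of $-\partial_x^2+V$, where $V=2\alpha-1$, with a Neumann condition at $x=0$ and a Dirichlet condition at $x=\ell$. Let $\psi(x,k)$ solve $-\psi''+V\psi=k^2\psi$ with $\psi(\ell)=0$ and $\psi'(\ell)=-1$, and put $\Delta(k)=-\psi'(0,k)$. Then $G=\psi(0,k)/\Delta(k)$. The standard estimates for large $|k|$ are [10]

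$$\psi=\frac{\sin k(\ell-x)}k+O\Big(\frac{e^{(\ell-x)|v|}}{|k|^2}\Big),\qquad \Delta=\cos k\ell+O\Big(\frac{e^{\ell|v|}}{|k|}\Big). \tag{4.1}$$

*The zeros of $K$.* For $v\ge1$ and large $|k|$, the Green function $\psi/\Delta$ is $O(e^{-vx}/|k|)$, as is its counterpart for $V=0$. The resolvent identity therefore gives

$$G(k)=\frac{\tan k\ell}{k}+O\Big(\frac1{v|k|^2}\Big).$$

For large integers $m$ define

$$\omega_m=\frac\pi\ell\Big(m+\frac14\Big)+\frac i{2\ell}\log\frac{2\pi m\sinh2\ell}{\ell}.$$

Within a bounded distance of $\omega_m$ we have $G(k)=(i/k)(1-2e^{2i\ell k})+o(|k|^{-2})$. For $\omega=\omega_m+s$ it follows that

$$\tfrac12\omega^2[G(\omega+i)-G(\omega-i)]=1+2i\omega\sinh(2\ell)\,e^{2i\ell\omega}+o(1)\longrightarrow1-e^{2i\ell s},$$

locally uniformly in $s$. By Hurwitz's theorem, $K$ has a zero at $\omega_m+o(1)$.

Fix $0<\sigma<\ell/4$ with $\ell+6\sigma<T$, and set $\tau=\ell/2-2\sigma$. For $n$ at least some large $n_0$, let $\xi_n$ be the zero with index $m=\lfloor n\ell/\tau\rfloor$. Then

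$$\xi_n=\frac{\pi n}\tau+\frac i{2\ell}\log n+O(1),\qquad {\rm Re}(\xi_{n+1}-\xi_n)\ge\frac\pi\ell. \tag{4.2}$$

All but finitely many of these zeros will be kept. To interpolate at them we use a product and a multiplier of a classical kind [12].

**Lemma 3.** *Let $s_j$, $j\in\mathbb Z$, satisfy $s_0=0$, ${\rm Re}(s_{j+1}-s_j)\ge c_0>0$ and $|s_j-\pi j/\tau|\le C_0\log(2+|j|)$. Then $\Pi(k)=\prod_{j\ge1}(1-k/s_j)(1-k/s_{-j})$ is entire, and*

$$\log|\Pi(k)|=\tau|v|+O\big(\log^2(2+|k|)\big)$$

*outside a union of discs whose components have bounded diameter. The upper bound holds everywhere. The constants depend only on $c_0,C_0,\tau$.*

*Proof.* Put $t_j=\pi j/\tau$. Remove discs of radius $\min(c_0,\pi/\tau)/5$ about all the $s_j$ and $t_j$. Each disc meets at most one other. For $j\ne0$,

$$\frac{1-k/s_j}{1-k/t_j}-1=\frac{k(s_j-t_j)}{s_j(t_j-k)}.$$

Outside the discs this is $O(\log(2+|j|))$ times $1/|j|$, $1/|t_j-k|$ or $|k|/j^2$, according as $|j|$ is much less than, comparable to, or much greater than $|k|$. Each range sums to $O(\log^2(2+|k|))$. The same holds with $s_j$ and $t_j$ exchanged, because the real parts of the $s_j$ are separated. This compares $\Pi$ in both directions with $\sin(\tau k)/\tau k$. The maximum principle extends the convergence and the upper bound to the discs. ∎

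The multiplier is $\Omega(k)=\prod_{j\ge1}\sin(\sigma_jk)/(\sigma_jk)$, with $\sigma_j=6\sigma/(\pi j)^2$. Each factor has modulus at most $e^{\sigma_j|v|}\min(1,1/|\sigma_jk|)$, so

$$|\Omega(k)|\le C\exp\big(\sigma|v|-|k|^{1/2}/C\big). \tag{4.3}$$

*Interpolation.* Continue $\xi_n$ to $n<n_0$ with constant step $\pi/\tau$. For $n\ge n_0$, the sequences $s_j=\xi_{n+j}-\xi_n$ satisfy the hypotheses of Lemma 3 uniformly in $n$. Let $\Pi_n$ be their products and put $p_n(k)=e^{-i\ell k/2}\Omega(k)\Pi_n(k)$. Then $p_n(\xi_m-\xi_n)=\delta_{mn}$.

By the Paley-Wiener theorem, $p_n(k)=\int\hat p_n(t)e^{-itk}dt$, where $\hat p_n$ is supported in $[\sigma,\ell-\sigma]$ and each of its derivatives is bounded uniformly in $n$. Define

$$q_n(k)=\int\frac{\hat p_n(t)\,e^{-it(k-\xi_n)}}{e^{t-2\ell}-e^{-t}}\,dt .$$

The denominator vanishes only at $t=\ell$. We obtain

$$e^{-2\ell}q_n(\xi_m+i)-q_n(\xi_m-i)=\delta_{mn}, \tag{4.4}$$

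and integration by parts gives, for every $A>0$,

$$|q_n(\xi_n+k)|\le C_A(1+|k|)^{-A}\max\big(e^{\sigma v},e^{(\ell-\sigma)v}\big). \tag{4.5}$$

For $n_1\ge n_0$ and a bounded complex sequence $(b_n)_{n\ge n_1}$, form

$$W(k)=\sum_{n\ge n_1}\Big(b_n[q_n(k)+q_n(-k)]+\bar b_n[q_n^*(k)+q_n^*(-k)]\Big).$$

This function is entire, even and real on the real axis. Adding a multiple of $W/\Delta$ to $G$ preserves the zero $\xi_m$ of $K$ provided that

$$\Lambda_mW\equiv\frac{\Delta(\xi_m-i)}{\Delta(\xi_m+i)}W(\xi_m+i)-W(\xi_m-i)$$

vanishes. By Eqs. (4.1) and (4.2), the ratio here is $e^{-2\ell}+O(1/m)$.

We estimate the contributions to $\Lambda_mW$. Since $|{\rm Im}(\xi_m-\xi_n)|\le C\log(2+|m-n|)$, Eqs. (4.4) and (4.5) give

$$\Lambda_mq_n=\delta_{mn}+O\big(m^{-1}(1+|m-n|)^{-A}\big).$$

The term $q_n^*$ involves $q_n$ at $\bar\xi_m\pm i$, which lies at least $(\log m)/2\ell-O(1)$ below $\xi_n$. It contributes $O(m^{-\sigma/2\ell}(1+|m-n|)^{-A})$. The two terms with argument $-k$ contribute $O((m+n)^{-A})$. Hence $\Lambda_mW=b_m+(\mathcal Rb)_m$ for $m\ge n_1$, where $\mathcal R$ is real-linear and

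$$|(\mathcal Rb)_m|\le C_A\,m^{-\sigma/2\ell}\sum_n(1+|m-n|)^{-A}|b_n|, \tag{4.6}$$

with $C_A$ independent of $n_1$.

For large $n_1$, $\mathcal R$ is a contraction on bounded sequences, and we can solve $b+\mathcal Rb=(1,0,0,\ldots)$. Then $W\not\equiv0$ because $\Lambda_{n_1}W=1$, while $\Lambda_mW=0$ for all $m>n_1$. Each use of Eq. (4.6) improves a power-law bound on $b_m$ by the factor $m^{-\sigma/2\ell}$, so $b_m$ decays faster than any power. By Eq. (4.5),

$$|W(k)|\le C_A(1+|k|)^{-A}e^{(\ell-\sigma)|v|}. \tag{4.7}$$

*The second polymer.* On the circles $|k|=\pi j/\ell$, Eqs. (4.1) and (4.7) show that $W/\Delta$ decays faster than any power of $j$. As a function of $k^2$ it has at most simple poles at the $k_j^2$, eventually one between consecutive circles. Contour integration gives

$$\frac{W(k)}{\Delta(k)}=\sum_j\frac{d_j}{k_j^2-k^2},\qquad\sum_jd_j=0,$$

where the $d_j$ are real, rapidly decreasing and not all zero.

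Since $w_j\to2/\ell$, the weights $\tilde w_j=w_j+\epsilon d_j$ are positive for small $\epsilon>0$. They are not proportional to the $w_j$, because $\tilde w_j/w_j$ tends to $1$ without being identically $1$. They define a body with $\tilde G=G+\epsilon W/\Delta$, for which $\tilde K(\xi_m)=0$ when $m>n_1$.

We realize this body as a polymer by the isospectral form of the Gelfand-Levitan construction [10,13]. Let $\varphi_j(x)$ be the eigenfunctions with $\varphi_j(0)=1$, so that $\int_0^\ell\varphi_j^2=1/w_j$. The kernel $B(x,x')=\epsilon\sum d_j\varphi_j(x)\varphi_j(x')$ has $C^2$ norm $O(\epsilon)$. For small $\epsilon$, so does the solution of

$$J(x,x')+B(x,x')+\int_0^xJ(x,t)B(t,x')\,dt=0,\qquad 0\le x'\le x\le\ell. \tag{4.8}$$

The construction states that the functions $\tilde\varphi_j(x)=\varphi_j(x)+\int_0^xJ(x,t)\varphi_j(t)dt$ satisfy

$$-\tilde\varphi_j''+\tilde V\tilde\varphi_j=k_j^2\tilde\varphi_j,\qquad \tilde V=V+2\frac d{dx}J(x,x),$$

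with $\tilde\varphi_j(0)=1$ and $\tilde\varphi_j'(0)=J(0,0)$. They also obey the completeness relation $\sum\tilde w_j\tilde\varphi_j(x)\tilde\varphi_j(x')=\delta(x-x')$.

It remains to check the boundary conditions. At the head, $J(0,0)=-\epsilon\sum d_j=0$. At the feet, Eq. (4.8) reads $J(\ell,x')=-\epsilon\sum d_j\tilde\varphi_j(\ell)\varphi_j(x')$, and orthogonality gives

$$(1+\epsilon d_j/w_j)\,\tilde\varphi_j(\ell)=\varphi_j(\ell)=0.$$

Thus $\tilde\alpha=(\tilde V+1)/2$ is a continuous profile within $O(\epsilon)$ of $\alpha$, and is positive for small $\epsilon$. It has the eigenvalues $\lambda_j$ and the weights $\tilde w_j$.

*The two noises.* Let $E(\omega)=K(\omega)\Delta(\omega+i)\Delta(\omega-i)$, and define $\tilde E$ likewise from $\tilde K$. Both are entire, even, positive on the real axis and $O(e^{2\ell|{\rm Im}\,\omega|})$. Both vanish at $\pm\xi_m$ and $\pm\bar\xi_m$ for $m>n_1$. Take the product $\Pi$ of Lemma 3 with $s_{\pm j}=\pm\xi_{n_1+j}$ for $j\ge1$, and set

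$$N=\frac{\Omega^2\tilde E}{\Pi\,\Pi^*},\qquad \tilde N=\frac{\Omega^2E}{\Pi\,\Pi^*}. \tag{4.9}$$

These functions are entire, even and nonnegative on the real axis, and $NK=\tilde N\tilde K$.

Divide by $\Pi$ and $\Pi^*$ in turn, using Lemma 3 and the maximum principle. Together with Eq. (4.3), this shows that $N$ and $\tilde N$ are bounded on the real axis and have exponential type at most

$$2\sigma+2\ell-2\tau=\ell+6\sigma<T.$$

They are therefore noise spectra. They have a common memory $T_0<T$ by Eq. (3.4), whose proof did not use the crossing time. Multiplying both by $2+\cos[(T-T_0)\omega]$ makes the memory exactly $T$. This proves Theorem 2. ∎

# V. DISCUSSION

For a finite body with $T<\ell$, the prediction proposed in Ref. [1] needs neither uniform pinning, nor a formula for the noise, nor thermal equilibrium. The remaining constant plays the role of the temperature in the fluctuation-dissipation theorem, and one static measurement fixes it. Moreover, Eq. (3.4) holds for every finite memory. Within the class considered here, no choice of pinning can make white noise imitate correlated noise.

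The condition $T<\ell$ is natural in the regime of Ref. [1]. Neglecting the boundaries presupposes that $L$ is much larger than the pinning length $\sqrt{\nu/\alpha}$, that is, $\ell\gg\sqrt{\beta/\alpha}$. The fitted values there give $\sqrt{\beta/\alpha}\approx2.2$ s, while the inferred noise correlations last about 1 s or less. The particular spectrum fitted there has exponential tails, however, so it is not itself covered by Theorem 1.

Chow and Collins suggested that a finite chain of random walkers might replace the polymer. For the present question the two behave differently, because a chain has $\ell=0$. Take two bodies with the same $\beta$, the same finitely many eigenvalues, and non-proportional weights. Then $K=E/Q$ and $\tilde K=\tilde E/Q$ for even polynomials that are positive on the real axis. The noises $\Omega^2\tilde E$ and $\Omega^2E$ give identical sway spectra, and their memory is as short as one wishes.

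The theorems concern exact spectra. The proof of Theorem 1 uses arbitrarily high modes and gives no error bound for a finite record. It also relies on spatially white forcing and a uniform ratio $\beta$ of mass to friction. Theorem 2 constructs particular noises and does not say that every noise of long memory is ambiguous. The borderline $T=\ell$, and the sharpness of the bound at interior points, remain open.

# REFERENCES

[1] C.C. Chow and J.J. Collins, Phys. Rev. E **52**, 907 (1995).

[2] M. Lauk, C.C. Chow, A.E. Pavlik, and J.J. Collins, Phys. Rev. Lett. **80**, 413 (1998); E.T. Hsiao-Wecksler *et al.*, J. Biomech. **36**, 1327 (2003).

[3] J. Lee, K. Zhang, and N. Hogan, J. NeuroEng. Rehabil. **18**, 54 (2021).

[4] E.L.K. Blåsten, T. Helin, A. Kujanpää, L. Oksanen, and J. Railo, arXiv:2503.18515.

[5] J. Cheng, S. Lu, and M. Yamamoto, arXiv:2107.08157.

[6] B. Müller and T. Hohage, arXiv:2612.04202.

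[7] A. Feizmohammadi, arXiv:2501.10590; A. Feizmohammadi and Y. Kian, arXiv:2509.04289.

[8] H. Hochstadt and B. Lieberman, SIAM J. Appl. Math. **34**, 676 (1978); F. Gesztesy and B. Simon, Trans. Amer. Math. Soc. **352**, 2765 (2000).

[9] R.P. Boas, *Entire Functions* (Academic Press, New York, 1954); B.Ya. Levin, *Distribution of Zeros of Entire Functions* (American Mathematical Society, Providence, 1980).

[10] I.M. Gelfand and B.M. Levitan, Izv. Akad. Nauk SSSR Ser. Mat. **15**, 309 (1951); G. Freiling and V. Yurko, *Inverse Sturm-Liouville Problems and Their Applications* (Nova Science, Huntington, 2001).

[11] A jump of relative size less than one does not change a winding number. This idea underlies Bojarski's treatment of the real-linear conjugation problem; see G.S. Litvinchuk, *Solvability Theory of Boundary Value Problems and Singular Integral Equations with Shift* (Kluwer, Dordrecht, 2000). The gain of a factor of two was suggested by Klein's formula for real plane curves, Math. Ann. **10**, 199 (1876). Neither result is used in the proof.

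[12] The multiplier is due to A.E. Ingham, J. London Math. Soc. **9**, 29 (1934). Building interpolating functions from a product and a multiplier is standard in control theory; see H.O. Fattorini and D.L. Russell, Arch. Rational Mech. Anal. **43**, 272 (1971).

[13] M. Jodeit and B.M. Levitan, Adv. Differential Equations **2**, 297 (1997).
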